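# On the Possible Rates of Convergence for Families of Densities with the Closure Properties of the Normal Family

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a family of densities in all dimensions that is closed under independent pairs, affine images, conditioning, normalized powers and $L_1$ limits. Let $\alpha$ be the supremum of the exponents $a$ for which some density estimate satisfies
$$E\int |f_n-f|=O(n^{-a})$$
at each $d$-dimensional member $f$. We show that there are three possibilities. The family is the normal family, and $\alpha=1/2$. Or it is a larger family of log-concave densities, and $2/(d+4)\le\alpha\le 3/(d+6)$. Or it contains every density, and every estimate converges arbitrarily slowly on it. Each exponent in $[2/(d+4),\,3/(d+6))$ occurs. Thus the possible exponents are determined in every dimension, except that we do not decide whether the single value $3/(d+6)$ is attained.

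## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $R^d$, let $f_n(x)=f_n(x,X_1,\dots,X_n)$ be a Borel measurable estimate, and put $J_n(f)=E\int|f_n-f|$. A class $\mathcal E$ of densities has a minimax risk and an exponent for individual densities:
$$R_n(\mathcal E)=\inf_{f_n}\sup_{f\in\mathcal E}J_n(f),$$
$$\alpha(\mathcal E)=\sup\{a\ge0:\ \text{some estimate has }J_n(f)=O(n^{-a})\text{ for each }f\in\mathcal E\}.$$
In the second definition the implied constant may depend upon $f$.

Boyd and Steele (1978) obtained an individual lower bound of parametric order for normal densities. Devroye (1983) showed that on the densities on $[0,1]^d$ that are bounded by 2, and on certain classes of infinitely differentiable densities, every estimate converges arbitrarily slowly; see also Birgé (1986). This raises the question of which assumptions lie between the two extremes, and which rates they give.

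For unrestricted classes one cannot expect a short answer (Lechner and Ben-David, 2023). We consider the assumptions that, like normality, survive the usual operations on probability models. The best known nonparametric example is log-concavity. Its closure properties, in particular the theorem of Prékopa (1973) on marginals, are the standard reason for regarding it as the natural enlargement of normality (Saumard and Wellner, 2014; Samworth, 2018).

We write $\mathcal N_d$, $\mathcal L_d$ and $\mathcal D_d$ for the normal densities, the log-concave densities and all densities on $R^d$. A sequence $\mathcal F=(\mathcal F_d)_{d\ge1}$ of nonempty classes $\mathcal F_d\subset\mathcal D_d$ is a *stable family* (no relation to stable laws) if the following hold.

- **(S1)** If $X$ and $Y$ are independent with densities in $\mathcal F$, then the density of $(X,Y)$ is in $\mathcal F$.
- **(S2)** If $X$ has a density in $\mathcal F_d$ and $A$ is an affine map of $R^d$ onto $R^k$, then the density of $AX$ is in $\mathcal F_k$.
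- **(S3)** If $(X,Y)$ has a density in $\mathcal F$, then the conditional density of $X$ given $Y$ is almost surely in $\mathcal F$.
- **(S4)** If $f\in\mathcal F_d$, $t>0$ and $\int f^t<\infty$, then $f^t/\int f^t\in\mathcal F_d$.
- **(S5)** Each $\mathcal F_d$ is closed in $L_1$.

The families $\mathcal N$, $\mathcal L$ and $\mathcal D$ are stable. It is classical that $R_n(\mathcal N_d)$ has order $n^{-1/2}$. Also,
$$R_n(\mathcal L_d)\le n^{-2/(d+4)+o(1)}\tag{1}$$
by Kim and Samworth (2016) for $d=1$, and by Kur, Dagan and Rakhlin (2019, Theorem 4) for $d\ge2$.

**Theorem 1.** *Every stable family $\mathcal F$ satisfies exactly one of the following.*

*(i) For all $d$, $\mathcal F_d=\mathcal N_d$ and $\alpha(\mathcal F_d)=1/2$.*

*(ii) For all $d$, $\mathcal N_d\subsetneq\mathcal F_d\subset\mathcal L_d$,*
$$\frac2{d+4}\le\alpha(\mathcal F_d)\le\frac3{d+6},$$
*and, for some $c=c(\mathcal F,d)>0$,*
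$$c\,n^{-3/(d+6)}\le R_n(\mathcal F_d)\le n^{-2/(d+4)+o(1)}.$$

*(iii) For all $d$, $\mathcal F_d=\mathcal D_d$. Then $R_n(\mathcal F_d)=1$ for all $n$, and for every estimate and every positive sequence $a_n\to0$, some $f\in\mathcal F_d$ has $\limsup_n J_n(f)/a_n=\infty$.*

**Theorem 2.** *For every $2<s<3$ there is a stable family $\mathcal F^s$ of log-concave densities such that, for all $d$ and $n$,*
$$\alpha(\mathcal F^s_d)=\frac s{2s+d},\qquad c\,n^{-s/(2s+d)}\le R_n(\mathcal F^s_d)\le C\,n^{-s/(2s+d)},$$
*where $c,C>0$ depend only upon $s$ and $d$.*

**Remark 1.** (The possible exponents). Theorem 2 and (1) give $\alpha(\mathcal L_d)=2/(d+4)$. Hence the exponents of stable families in dimension $d$ are
$$0,\qquad \frac{s}{2s+d}\quad(2\le s<3),\qquad\frac12,$$
and possibly $3/(d+6)$. On the line, no exponent lies strictly between $0$ and $2/5$, or strictly between $3/7$ and $1/2$. A stable assumption that is neither normality nor vacuous is worth at least two derivatives and at most three.

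**Remark 2.** (Restricting log-concavity). Structured subclasses of $\mathcal L_d$ can avoid the curse of dimensionality (Xu and Samworth, 2019). By Theorem 1, the normal family is the only stable one that does. A single non-normal member, however smooth and however close to normal, forces a sample size of at least $c(\mathcal F,d)\,\varepsilon^{-(d+6)/3}$ for uniform error $\varepsilon$, in every dimension.

**Remark 3.** (Enlarging log-concavity). For one recent enlargement of $\mathcal L_1$, Ki, Kim and Guntuboyina (2026) show that uniform consistency requires additional restrictions. Theorem 1 says that $\mathcal L$ is the largest stable family with any rate at all. A stable family that contains one Student density, for example, contains all of Devroye's examples. This part of the theorem does not use (S4).

**Remark 4.** (Related ideas). Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) proved a trichotomy for individual rates in classification. Case (iii) resembles the universality of nonpolynomial activation functions (Leshno, Lin, Pinkus and Schocken, 1993). In case (ii) we assemble localized functions from ridge functions, as in Candès (1999), and then square them by eliminating hidden variables.

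For Theorem 2 we need a smoothness condition that passes to marginals without any loss in the constants. Two-sided bounds on the Hessian of $\log f$ do so (Brascamp and Lieb, 1976), but they give only $s=2$. We impose an inequality along all closed curves. It involves the error of the trapezoidal rule, a quantity also used in interpolation conditions for smooth functions (Taylor, Hendrickx and Glineur, 2017). Marginals are handled by stochastic control, a device that Borell (2000) used for inequalities of Prékopa's type.

## 2. Proofs

We say that a nonnegative function belongs to $\mathcal F_d$ when it does so after normalization. Constants $c,C$ may change from line to line. Both theorems use the following lemma.

**Lemma 1.** *Let $\mathcal K$ be a convex set of continuous functions $W$ on $R^d$, closed under locally uniform convergence, with*
$$|x|^2/M-M\le W(x)\le M(1+|x|^2)$$
*for a fixed $M$. Let $s,c_0,C_0,r>0$ and $L>2r$. Suppose that for every $m\ge 1$, with $I=\{1,\dots,m\}^d$, there are $W_\omega\in\mathcal K$, $\omega\in\{0,1\}^I$, such that $|W_0-W_\omega|\le C_0m^{-s}$ everywhere and*
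$$|W_0(x)-W_\omega(x)-c_0\omega_km^{-s}|\le \tfrac14c_0m^{-s}\quad\text{when }k\in I,\ |mx-Lk|\le r.\tag{2}$$
*Then the class $\mathcal E$ of densities $f_W\propto e^{-W}$, $W\in\mathcal K$, satisfies $R_n(\mathcal E)\ge cn^{-s/(2s+d)}$ and $\alpha(\mathcal E)\le s/(2s+d)$.*

*Proof.* For large $m$, the Varshamov–Gilbert bound gives at least $2^{m^d/8}$ words $\omega$ at mutual Hamming distance at least $m^d/8$. Keep $N\ge 2^{m^d/8}/(m^d+1)$ of them that have the same number of ones.

Take two of these words. By (2), $W_\omega-W_{\omega'}$ is at least $c_0m^{-s}/2$ on one set of measure at least $c$, and at most $-c_0m^{-s}/2$ on another. Both sets lie in a fixed ball, on which all $f_W$ are bounded below. Whatever the normalizing constants are, the two densities are therefore at $L_1$ distance at least $cm^{-s}$. Their log-ratio is uniformly $O(m^{-s})$, so their Kullback–Leibler divergence is at most $Cm^{-2s}$.

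Take $m=\lceil An^{1/(2s+d)}\rceil$ with $A$ so large that $Cnm^{-2s}\le(\log N)/20$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the bound on $R_n$.

Now suppose that $J_n(f_W)=O(n^{-a})$ for every $W\in\mathcal K$. The sets
$$\mathcal K_j=\{W\in\mathcal K:\ J_n(f_W)\le jn^{-a}\text{ for all }n\ge j\}$$
cover $\mathcal K$, and they are closed by Fatou's lemma. By Baire's theorem some $\mathcal K_j$ has a relative interior point $W^*$. Since $\mathcal K$ is uniformly bounded on compact sets, $(1-\lambda)W^*+\lambda\mathcal K\subset\mathcal K_j$ for some $\lambda>0$. The first part applies to this subset, with $c_0$ and $C_0$ multiplied by $\lambda$. Hence $a\le s/(2s+d)$. ∎

### Proof of Theorem 1

By (S1) and (S2), $\mathcal F_d$ is closed under convolution. If $X,Y$ are independent with densities $f,g\in\mathcal F_d$, then (S3), applied to $(X,Y-X)$, shows that
$$\text{for almost every }y,\quad x\mapsto f(x)g(x+y)\text{ is null or belongs to }\mathcal F_d.\tag{3}$$
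We also use the fact that if probability measures $\mu_j$ converge weakly to $\mu$, then $\mu_j*g\to\mu*g$ in $L_1$ for every density $g$. This follows from the continuity of translation in $L_1$.

*Step 1. Normal densities.* Take $f\in\mathcal F_1$. Let $a_1,a_2$ be uniform on $[1,2]$ and $b_1,b_2$ standard normal, all independent. The density of $a_ix+b_i$ is positive and at most $\min(1,1/|x|)$, so the same is true of $Ef(a_ix+b_i)$. Thus
$$h(x)=f(x)f(a_1x+b_1)f(a_2x+b_2)$$
has $E\int h>0$ and $E\int(1+x^2)h\le2$. By Fubini's theorem and two applications of (3), some such $h$ belongs to $\mathcal F_1$ and has finite variance.

Let $\nu$ be the standard normal density. The central limit theorem for $h$, together with (S5), gives $\nu*g\in\mathcal F_1$ for all $g\in\mathcal F_1$. Shrinking $g$ to a point gives $\nu\in\mathcal F_1$. Therefore $\mathcal N_d\subset\mathcal F_d$ for all $d$.

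*Step 2. Weights.* Call a bounded positive continuous function $w$ on $R^d$ a *weight* if $wf$ belongs to $\mathcal F_d$ for every $f\in\mathcal F_d$. Letting $y\to0$ in (3), we see that every bounded positive continuous member of $\mathcal F_d$ is a weight.

Weights are closed under products, positive multiples and invertible affine substitutions. By (S5), a positive continuous function that is a uniformly bounded pointwise limit of weights is a weight. An integrable weight $w$ belongs to $\mathcal F_d$, being the $L_1$ limit of $we^{-\varepsilon|x|^2}$.

If $w$ is a weight on $R^d$ and $A:R^k\to R^d$ is any affine map, then $w\circ A$ is a weight. Indeed, $w(y)e^{-\varepsilon|x|^2-\varepsilon|y|^2}$ belongs to $\mathcal F_{k+d}$ by (S1). So $w(y)$ is a weight on $R^{k+d}$, and then so are $w(Ax+\varepsilon y)$ and its limit $w(Ax)$. Multiply by $e^{-\varepsilon|x|^2-|y|^2}$ and integrate out $y$. This shows that $w(Ax)e^{-\varepsilon|x|^2}$ belongs to $\mathcal F_k$, and we let $\varepsilon\to0$.

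Finally, (S4) applied to $we^{-\varepsilon|x|^2}$ shows that positive powers of weights are weights. This is not needed until Step 4.

*Step 3. A member that is not log-concave.* Suppose that $\mathcal F$ has such a member. Since $\mathcal L$ is closed, its convolution $g$ with a sufficiently narrow normal density is not log-concave. Now $g$ is a weight, and $g(x_0+v)g(x_0-v)>g(x_0)^2$ for some $x_0,v$. For small $\lambda>0$, the even weight
$$u(t)=g(x_0+tv)\,g(x_0-tv)\,e^{-\lambda t^2}$$
on $R$ does not attain its maximum at $0$. The function $\lambda\mapsto\max\log u$ is convex, and $-t^2$ is a subgradient for each maximizer $t$. Choose $\lambda$ at a point of differentiability. Then $u$ has exactly two maximizers $\pm t_0$.

The normalized integer powers of $u$ converge weakly to $(\delta_{t_0}+\delta_{-t_0})/2$. Convolving with normal densities and rescaling, we find that $e^{-\varepsilon t^2}\cosh t$ is a weight for every $\varepsilon>0$. After an affine substitution and multiplication by a normal density, it follows that
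$$(1+e^{\beta t+\gamma})e^{-\varepsilon t^2}\quad\text{is a weight for all }\beta,\gamma\in R,\ \varepsilon>0.\tag{4}$$

For $a>0$, Jacobi's triple product identity gives
$$\theta_a(t):=\sum_{k\in Z}e^{-a(t-k)^2}=c_a\,e^{-at^2}\prod_{j\ge1}\big(1+e^{2at-(2j-1)a}\big)\big(1+e^{-2at-(2j-1)a}\big).$$
The partial products are weights by (4), once $e^{-at^2}$ is shared among their factors. They increase to the bounded function $\theta_a$, which is therefore a weight.

By Poisson summation, $\theta_a$ is proportional to $1+2\sum_{k\ge1}\rho^{k^2}\cos2\pi kt$, where $\rho=e^{-\pi^2/a}$. Take $\rho=\kappa/(2N)$, raise to the power $N$, and let $N\to\infty$. This shows that $\exp(\kappa\cos2\pi t)$ is a weight for every $\kappa>0$.

By Step 2, $e^P$ is a weight for every real trigonometric polynomial $P$ on any $R^d$, with arbitrary frequencies. Every continuous $h$ with compact support is a uniformly bounded pointwise limit of such polynomials. Hence $e^{h(x)-|x|^2}$ belongs to $\mathcal F_d$. These densities are dense in $\mathcal D_d$, so $\mathcal F=\mathcal D$. The remaining assertions of (iii) follow from Devroye (1983, Theorem 1 with $p=1$), applied to the sequence $\sqrt{a_n}$, and from the trivial estimate $f_n=0$.

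*Step 4. A log-concave family with a non-normal member.* Let $\mathcal C$ consist of the nonnegative convex functions $W$, in any number of variables, for which $e^{-W}$ is a weight. By Step 2, $\mathcal C$ contains $|x|^2$ and is closed under sums, positive multiples, affine substitutions and finite pointwise limits.

We may also minimize out variables. Let $H(y,z)\in\mathcal C$, $z\in R^p$, be smooth, with $H\ge(|y|^2+|z|^2)/2$ and with the eigenvalues of its $z$-Hessian in $[1,2]$. Put $W(y)=\min_zH(y,z)$. Then
$$(\pi/N)^{p/2}e^{-NW(y)}\le\int e^{-NH(y,z)}\,dz\le(2\pi/N)^{p/2}e^{-NW(y)}.$$
By (S2) and (S4), the $N$-th root of the integral is a weight. Letting $N\to\infty$ gives $W\in\mathcal C$.

Let $g$ be the convolution of a non-normal member with the standard normal density. It is a smooth log-concave weight, and it is not normal, as its characteristic function shows. The Hessian of $-\log g$ is the identity minus a conditional covariance matrix. Restricting $-\log g$ to a suitable line and adding a constant, we obtain a smooth $V\in\mathcal C$ on $R$ with
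$$0\le V''\le1,\qquad V''\text{ not constant}.$$

Fix $d$. Since $V$ is not a polynomial, there is a smooth $\eta$ with compact support such that $\int V^{(d+3)}\eta\ne0$. Put $\chi=\eta^{(d+2)}$ and
$$\kappa(t)=\int V'(t+\tau)\chi(\tau)\,d\tau,\qquad\gamma(t)=\int\chi(t+\tau)\chi(\tau)\,d\tau.$$
Then $\kappa(0)\neq0$. Both functions are bounded, and each is the $(d+1)$-st derivative of a bounded function. For $\kappa$, that function is $\pm\int V''(t+\tau)\eta(\tau)\,d\tau$.

Let $\zeta$ be a smooth density supported in the unit ball of $R^d$, and define
$$\Psi(x)=\int\kappa(a\cdot x)\zeta(a)\,da,\qquad\Gamma(x)=\int\gamma(a\cdot x)\zeta(a)\,da.$$
Integrating by parts $d+1$ times in the direction of $x$ gives
$$|\Psi(x)|+|\Gamma(x)|\le C(1+|x|)^{-d-1}.\tag{5}$$
Since $\Psi(0)=\kappa(0)\ne0$, we can choose $r>0$ and then $L>2r$ so that
$$|\Psi(x)^2-\Psi(0)^2|+\sum_{k\in Z^d,\,k\ne0}\Psi(x-Lk)^2\le\tfrac1{10}\Psi(0)^2,\qquad|x|\le r.\tag{6}$$
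Choose $\varepsilon>0$ with $\varepsilon^2\sum_{k\in Z^d}|\Gamma(Lk)|\le1/20$. Choose $D>L\sqrt d$ so that $\chi(t)=0$ for $|t|\ge D-L\sqrt d$.

Given $m$, let $\mu$ be the law of $(a,b)$, where $a$ has density $\zeta$ and $b$ is independent of $a$ and uniform on $[-Dm,Dm]$. For $k\in I=\{1,\dots,m\}^d$, put
$$e_k(a,b)=\sqrt{2Dm}\;\chi(a\cdot Lk-b).$$
Integration over $b$ gives
$$\int e_ke_l\,d\mu=\Gamma(Lk-Ll),\qquad\int V'(ma\cdot y-b)\,e_k\,d\mu=\frac{\Psi(my-Lk)}{\sqrt{2Dm}}.\tag{7}$$
For $\omega\in\{0,1\}^I$, $y\in R^d$ and $z\in R^I$, define
$$H_\omega(y,z)=\frac{|y|^2+|z|^2}2+\frac1{m^2}\int V\Big(ma\cdot y-b+\varepsilon m\sum_k\omega_kz_ke_k(a,b)\Big)d\mu.$$
This function is a limit of Riemann sums, so it is in $\mathcal C$. By (7) and the choice of $\varepsilon$, the eigenvalues of its $z$-Hessian lie in $[1,21/20]$, and
$$\frac{\partial H_\omega}{\partial z_k}(y,0)=\frac{\varepsilon\,\omega_k\,\Psi(my-Lk)}{\sqrt{2D}\;m^{3/2}}.$$
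Thus $W_\omega=\min_zH_\omega$ is in $\mathcal C$, and $W_0=H_\omega(\cdot,0)$. Minimizing the upper and lower quadratic bounds for $H_\omega$ in $z$, we get
$$W_0(y)-W_\omega(y)=\vartheta_\omega(y)\,\frac{\varepsilon^2}{4Dm^3}\sum_{k\in I}\omega_k\Psi(my-Lk)^2,\qquad\frac{20}{21}\le\vartheta_\omega(y)\le1.$$

By (5), the right side is uniformly $O(m^{-3})$. By (6), condition (2) holds with $s=3$ and $c_0=\varepsilon^2\Psi(0)^2/(4D)$. Since $V(t)\le C(1+t^2)$, we also have
$$|y|^2/2\le W_\omega(y)\le M(1+|y|^2)$$
with $M$ independent of $m$. Apply Lemma 1 to the set of all members of $\mathcal C$ on $R^d$ that obey these two bounds. It gives $R_n(\mathcal F_d)\ge cn^{-3/(d+6)}$ and $\alpha(\mathcal F_d)\le3/(d+6)$. In particular $\mathcal F_d\ne\mathcal N_d$. Together with (1), this proves (ii).

*Step 5. The remaining case.* If all members are normal, then $\mathcal F=\mathcal N$ by Step 1, and $\alpha\ge1/2$. Apply the Baire argument of Lemma 1 to $\{|x|^2/2+\theta x_1:|\theta|\le1\}$. The two-point lower bound $cn^{-1/2}$ holds on every subinterval of parameters, so $\alpha\le1/2$. ∎

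### Proof of Theorem 2

Fix $2<s<3$. A *loop* is a continuous map $\varphi$ from $R$ into a real separable Hilbert space that takes one constant value outside a bounded interval. Put
$$\delta_t\varphi(r)=\varphi(r+t)+\varphi(r-t)-2\varphi(r),\qquad[\varphi]^2=\int_0^\infty\!\!\int|\delta_t\varphi(r)|^2\,dr\,\frac{dt}{t^{1+s}}.$$
After the constant value is subtracted, Plancherel's theorem gives $[\varphi]^2=c_s\int|\xi|^s|\hat\varphi(\xi)|^2d\xi$. So $[\cdot]$ is the homogeneous Sobolev seminorm of order $s/2$, and its square is additive over orthogonal coordinates.

For a continuously differentiable function $U$, let
$$T_U(x,x')=U(x')-U(x)-\tfrac12\big(\nabla U(x)+\nabla U(x')\big)\cdot(x'-x).$$
This vanishes when $U$ is quadratic. Call $U$ *admissible* if $\nabla U$ is $\frac12$-Lipschitz and, for all loops $\varphi$ and all $t>0$,
$$[\nabla U\circ\varphi]^2+t^{-s}\int\big|T_U(\varphi(r),\varphi(r+t))\big|\,dr\le\tfrac14[\varphi]^2.\tag{8}$$

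**The family $\mathcal F^s$.** The class $\mathcal F^s_d$ consists of the invertible affine images of the densities proportional to $\exp(-|x|^2/2-U(x))$, with $U$ admissible on $R^d$. These densities are log-concave.

**Lemma 2.** *Let $U(x,y)$ be admissible on $R^k\times R^d$, and let $Z$ be standard normal in $R^k$. Then $\tilde U(y)=-\log Ee^{-U(Z,y)}$ is admissible.*

*Proof.* Let $B$ be Brownian motion in $R^k$. Let $\mathcal H$ be the Hilbert space of progressively measurable processes $u$ with $\|u\|^2=E\int_0^1|u_\tau|^2d\tau<\infty$. The operator $\Lambda u=\int_0^1u_\tau\,d\tau$ from $\mathcal H$ to $L_2(\Omega;R^k)$ has norm at most 1. For $\xi\in L_2(\Omega;R^k)$, put $F(\xi,y)=EU(B_1+\xi,y)$. The formula of Boué and Dupuis (1998) states that
$$\tilde U(y)=\inf_{u\in\mathcal H}G(u,y),\qquad G(u,y)=\tfrac12\|u\|^2+F(\Lambda u,y).$$
It is valid whenever $U(B_1,y)$ and $e^{-U(B_1,y)}$ are integrable (Hariya and Watanabe, 2022). Here they are, because $|U(x,y)|\le|x|^2/4+C_y(1+|x|)$.

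The gradient of $F$ is $(p,q)$, where
$$p=\nabla_xU(B_1+\xi,y),\qquad q=E\nabla_yU(B_1+\xi,y).$$
It is $\frac12$-Lipschitz.

The function $F$ also satisfies (8). Indeed, a loop $\xi$ with $[\xi]<\infty$ is, up to a constant, an element of $H^{s/2}(R;L_2(\Omega))=L_2(\Omega;H^{s/2}(R))$. It therefore has a version whose paths are loops. Apply (8) for $U$ to each path $(B_1+\xi(r),\varphi(r))$ and take expectations. Jensen's inequality, applied to $q$ and to $T_F=ET_U$, gives (8) for $F$.

Now $G$ is strongly convex in $u$. Its minimizer $u(y)$ is the fixed point of the contraction $u\mapsto-\Lambda^*p(\Lambda u,y)$, and is Lipschitz in $y$. Write $\xi(y)=\Lambda u(y)$. Since $\nabla_uG=0$ at the minimizer, and $T$ vanishes on quadratics,
$$\xi=-\Lambda\Lambda^*p,\qquad\nabla\tilde U=q,\qquad T_{\tilde U}(y,y')=T_F\big((\xi(y),y),(\xi(y'),y')\big),\tag{9}$$
where $p$ and $q$ are evaluated at $(\xi(y),y)$.

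The increments between two points $y,y'$ satisfy
$$\|\Delta p\|^2+|\Delta q|^2\le\tfrac14\big(\|\Delta\xi\|^2+|\Delta y|^2\big),\qquad\|\Delta\xi\|\le\|\Delta p\|.$$
Hence $\nabla\tilde U$ is $\frac12$-Lipschitz.

Next let $y$ run through a loop $\varphi$ with $[\varphi]<\infty$. The iterates $u_0=0$, $u_{j+1}=-\Lambda^*p(\Lambda u_j,\varphi)$ are loops. By (8) for $F$, they satisfy $[u_{j+1}]^2\le\frac14([u_j]^2+[\varphi]^2)$. Fatou's lemma then shows that the limit loop has finite seminorm, so $[\xi]<\infty$. By (8) for $F$ and (9),
$$[p]^2+[\nabla\tilde U\circ\varphi]^2+t^{-s}\int\big|T_{\tilde U}(\varphi(r),\varphi(r+t))\big|\,dr\le\tfrac14[\xi]^2+\tfrac14[\varphi]^2.$$
Since $[\xi]\le[p]$, this proves (8) for $\tilde U$. ∎

**Lemma 3.** *There is $c_1=c_1(s,d)>0$ such that every $C^2$ function $U$ supported in $[-1,1]^d$, whose Hessian is Hölder of order $s-2$ with constant at most $c_1$, is admissible.*

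*Proof.* It suffices to take the Hölder constant to be at most 1 and to bound the left side of (8) by $C[\varphi]^2$. The function $U$ and its derivatives up to order two are then bounded by $C$.

Bourdaud and Meyer (1991) proved that $\|\,|u|\,\|_{H^\sigma}\le C_\sigma\|u\|_{H^\sigma}$ for real functions $u$ and $0<\sigma<3/2$. This is where we need $s<3$. By dilation, the same inequality holds for the seminorm $[\cdot]$. It extends to real loops with a nonzero constant value: multiply by a smooth nonnegative cutoff of width $A\to\infty$, whose squared seminorm is $O(A^{1-s})$. Consequently the loops $\psi$ and $w$ with coordinates
$$\psi_i=\max(-2,\min(2,\varphi_i)),\qquad w_i=(|\varphi_i|-1)_+$$
satisfy $[\psi]+[w]\le C[\varphi]$.

We use a standard interpolation argument (see Brezis and Mironescu, 2001). Write the Littlewood–Paley decomposition of $\psi'$ as $\sum_{j\in Z}2^j\psi^{j}$. Since $\psi$ is bounded, $|\psi^{j}|\le C$. The function $S^2=\sum_j2^{js}|\psi^{j}|^2$ has integral at most $C[\psi]^2$, and
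$$|\psi'|\le\sum_j\min\big(C2^j,\,2^{j(1-s/2)}S\big)\le CS^{2/s}.$$
If $g$ is the uncentered Hardy–Littlewood maximal function of $|\psi'|$, it follows that
$$|\psi(r+t)-\psi(r)|\le tg(r),\qquad\int g^s\le C[\varphi]^2.\tag{10}$$

We have $\nabla U\circ\varphi=\nabla U\circ\psi$. Taylor's formula gives
$$|\delta_t(\nabla U\circ\psi)(r)|\le C|\delta_t\psi(r)|+C\min\big(1,(tg(r))^{s-1}\big).$$
Since $2s-2>s$, the square of the last term has integral $Cg(r)^s$ against $t^{-1-s}dt$. By (10), $[\nabla U\circ\varphi]^2\le C[\varphi]^2$.

For the second term of (8), there are three cases.

- If $\varphi(r)$ and $\varphi(r+t)$ both lie outside $[-1,1]^d$, then $T_U=0$.
- If both lie in $[-2,2]^d$, then $|T_U|\le C|\psi(r+t)-\psi(r)|^s\le Ct^sg(r)^s$.
- Otherwise one of them, $\varphi(r_0)$, lies in $[-1,1]^d$, and the other, $x'$, has $|x'|_\infty>2$. Since $w(r_0)=0$ and the coordinates of $w$ are nonnegative,
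$$|T_U|\le C(1+|x'|_\infty)\le C(|x'|_\infty-1)^2\le C|\delta_tw(r_0)|^2.$$

Plancherel's theorem gives $\int|\delta_tw|^2\le Ct^s[w]^2$. Together with (10), this bounds the second term by $C[\varphi]^2$. ∎

*Stability.* Directly from the definition, admissibility is preserved by adding affine functions, by translations and orthogonal maps, by restriction to affine subspaces, by the direct sum $U_1(x)+U_2(y)$, and by the dilation $U\mapsto tU(\cdot/\sqrt t)$. The last three operations give (S3), (S1) and (S4). Every affine surjection is an orthogonal map followed by a coordinate projection and an invertible affine map. Hence Lemma 2 gives (S2).

By moving the mode to the origin, we can write every member as an affine image of a *standard* member: $f\propto e^{-V}$, where $V=|x|^2/2+U$, $U$ is admissible, $U(0)=0$ and $\nabla U(0)=0$. For a standard member,
$$|x|^2/4\le V(x)\le3|x|^2/4,\qquad|\nabla V(x)|\le3|x|/2.\tag{11}$$
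By the Arzelà–Ascoli theorem, Fatou's lemma in (8), and (11), the standard members form a compact subset of $L_1$.

Suppose that the images of standard members $g_j$ under affine maps $A_j$ converge in $L_1$ to $f$. Tightness shows that the $A_j$ are bounded. Along a subsequence, $g_j\to g$ and $A_j\to A$, and $f$ is the image of $g$ under $A$. Since $f$ is a density, $A$ is invertible. This proves (S5).

*The lower bounds.* Let $\mathcal K$ consist of the functions $|x|^2/2+U$, with $U$ admissible and supported in $[-1,1]^d$. This set is convex and closed under locally uniform convergence. Let $\eta$ be smooth, equal to 1 for $|x|\le1/10$, and zero for $|x|\ge1/5$. By Lemma 3, if $c_0$ is small enough, then for every $m$ the functions
$$W_\omega(x)=|x|^2/2-c_0m^{-s}\sum_{k\in I}\omega_k\,\eta(mx-k/2)$$
lie in $\mathcal K$. Lemma 1, with $L=1/2$ and $r=1/10$, gives $R_n(\mathcal F^s_d)\ge cn^{-s/(2s+d)}$ and $\alpha(\mathcal F^s_d)\le s/(2s+d)$.

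*The upper bound.* Let $f$ be standard. Write $x_j=x+jz$ and
$$\Delta_z^3V(x)=V(x_3)-3V(x_2)+3V(x_1)-V(x_0).$$
The gradient terms cancel in the identity
$$2\Delta_z^3V(x)=3T_U(x_0,x_1)-3T_U(x_1,x_2)+3T_U(x_2,x_3)-T_U(x_0,x_3).$$
Let $z=tv$, with $|v|=1$ and $t\le1$. Apply (8) to the loop $x+\chi(r)v$, where $\chi$ is a fixed smooth function with compact support and $\chi(r)=r$ on $[0,4]$. We obtain
$$\int_0^1|\Delta_z^3V(x+rv)|\,dr\le C|z|^s\quad\text{for all }x.\tag{12}$$

Let $P$ be the quadratic polynomial with $P(j)=V(x_j)$ for $j=0,1,2$. Then $V(x_3)=P(3)+\Delta_z^3V(x)$. On $[0,3]$ we have $|P'|\le C(1+|x|)|z|$ and $|P''|\le C|z|^2$. Bounding the third derivative of $e^{-P}$ and using (11), we get
$$|\Delta_z^3f(x)|\le Ce^{-|x|^2/8}\big(|z|^3+|\Delta_z^3V(x)|\big).$$
Replace $x$ by $x+rv$, average over $0\le r\le1$, and integrate in $x$. By (12),
$$\int|\Delta_z^3f|\le C|z|^s.\tag{13}$$
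For $|z|>1$ this is trivial.

Let $\Sigma$ be the sample covariance matrix of the first half of the data, and let $k_h$ be the uniform density on the ellipsoid $\{x:x\cdot\Sigma^{-1}x\le h^2\}$. From the second half, form the kernel estimate with kernel
$$K_h=3k_h-3k_{2h}+k_{3h},\qquad h=n^{-1/(2s+d)}.$$
If $\Sigma$ is singular, use the estimate $0$. The procedure is affine equivariant, so we may assume that $f$ is standard.

By (11) and Chebyshev's inequality, the eigenvalues of $\Sigma$ lie in a fixed interval $[c,C]$, except on an event of probability $O(1/n)$. On that event the error is at most 8. Off it, we condition on $\Sigma$. The bias is
$$f*K_h-f=\int k_h(z)\,\Delta_z^3f\,dz,$$
and by (13) its $L_1$ norm is $O(h^s)$. The expected $L_1$ norm of the random part is at most
$$C\int\sqrt{(K_h^2*f)/n}\le C(nh^d)^{-1/2},$$
by (11). Thus $J_n(f)\le Cn^{-s/(2s+d)}$ uniformly over $\mathcal F^s_d$, which completes the proof of Theorem 2. ∎
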